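# The Limits of Penalised Kink Selection in Panel Data Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaddoura (2026a) dates kinks in the coefficients of a fixed effects panel by an adaptive lasso on second differences. With squared adaptive weights and bounded second moments, his proof of exact recovery requires $NJ^2\gg T^{5/2}\sqrt K$, for $N$ units, $T$ periods and $K$ kinks of size at least $J$. We determine how far this requirement can be relaxed for that estimator, in the worst case over designs and kink configurations, when there is one regressor and $N>T$. For fixed $K\ge3$ the threshold for $NJ^2$ is $T^2$, or $T^{4/3}(\log T)^{2/3}$ with sub-Gaussian scores. Once $K$ exceeds a constant multiple of $\log T$, the threshold under second moments is $T^{2+\gamma}K^{1-\gamma}$ up to logarithms. The exponent $\gamma$ is an explicit function of the largest permitted ratio between the second moments of the regressor at two dates. It is zero up to a ratio of five and tends to $1/2$ as the ratio grows. Hence, under its own assumptions, the original condition cannot be weakened by any power of $T$. The lower bounds hold for all tuning parameters simultaneously.

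## 1 Introduction

How wide must a panel be before a penalised regression finds the dates at which a coefficient changes slope? Kaddoura (2026a) removes the fixed effects by differencing against the first period and applies an adaptive group lasso to the second differences of the coefficient path. With weight exponent $\zeta$, his conditions on the tuning parameter can be met when

$$
(\sqrt N J)^{\zeta}\gg T^{(3+\zeta)/2}\sqrt K. \tag{1.1}
$$

At the recommended $\zeta=2$, with $K$ and $J$ fixed, this asks for $N\gg T^{5/2}$. A footnote suggests that $N\gg T^{3/2}\log T$ should suffice with independent sub-Gaussian errors. Since (1.1) comes from repeated use of the Cauchy–Schwarz inequality, one would expect it to be far from necessary. This is correct for a fixed number of kinks. We show that it is wrong once the number of kinks grows faster than $\log T$, which his theory allows.

The closest work is the revised version of the same paper (Kaddoura, 2026b). It prefers an information criterion, proves lower bounds that apply to every estimator, and keeps the penalised estimator as a screening device. For the latter it gives new sufficient conditions, under cross-sectional independence and mixing, and notes that they demand more signal than the criterion. We know of no earlier result on how much signal this estimator actually needs.

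Failures of the lasso are usually traced to the irrepresentable condition of Zhao and Yu (2006). Qian and Jia (2016) do so for the unweighted fused lasso. For the adaptive lasso of Zou (2006), van de Geer, Bühlmann and Zhou (2011) study a weighted version of the condition, and show with a specially chosen Gram matrix that a general sufficient condition for it is tight. Here the Gram matrix cannot be chosen freely, because it must come from second differences in a well-conditioned panel. Our sufficiency proof uses the primal–dual witness method of Wainwright (2009). It compares the estimator with its restriction to the true kinks, as Kaddoura (2026b) also does.

Our argument also draws on the maximum-norm stability of least squares splines. Stability holds uniformly in the knots without weights (Ciesielski, 1963; Shadrin, 2001) and with a fixed continuous positive weight (Keryan and Passenbrunner, 2020). In a panel the weight is the second moment of the regressor at each date, and it is only assumed bounded above and below. The geometric decay that we use is the idea behind Demko (1977) and de Boor's (1976) bound by the square root of the mesh ratio. Our use of geometrically shrinking regimes is prompted by Oswald's (2008) counterexample for bivariate splines. What we need beyond these is the exact power of the mesh ratio for a given range of weights.

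The paper makes three contributions, which we state here for $\zeta=2$.

1. For fixed $K$ and any fixed number of regressors, $NJ^2\gg T^2$ suffices under the original moment and rank assumptions. With sub-Gaussian scores, $NJ^2\gg T^{4/3}(\log T)^{2/3}$ suffices. An example with one regressor and three consecutive kinks shows that both orders are exact when $N>T$.
2. For one regressor, $N>T$ and $K$ above a constant multiple of $\log T$, we find the worst-case threshold up to logarithms, including its dependence on the variability of the regressor.
3. We deduce that (1.1) cannot be relaxed by a factor $T^{\epsilon}$ for any $\epsilon>0$. This holds for every $\zeta$.

Sections 2 and 3 describe the model and the estimator. Section 4 states the results and Section 5 concludes. Proofs are in the Appendix.

## 2 Model

For $i=1,\dots,N$ and $t=1,\dots,T$ we observe $x_{i,t}\in\mathbb R^p$, with $p$ fixed, and

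$$
y_{i,t}=\mu_i+x_{i,t}'\theta^0_t+\varepsilon_{i,t}.
$$

Write $\Delta^2\theta_t:=\theta_{t+1}-2\theta_t+\theta_{t-1}$. The set of kinks is

$$
\mathcal T^0:=\{t\in\{2,\dots,T-1\}:\Delta^2\theta^0_t\neq0\},
$$

and the path is linear between consecutive kinks. As in Kaddoura (2026a), no minimum spacing is imposed. Two adjacent kinks can represent a level break, and three a one-period excursion. His application, for instance, selects kinks in 2019, 2020 and 2021.

## 3 Estimator

Let $\check y_{i,t}:=y_{i,t}-y_{i,1}$, define $\check\varepsilon_{i,t}$ likewise, and put

$$
L(\theta):=\frac1{NT}\sum_{i=1}^N\sum_{t=2}^T\big(\check y_{i,t}-x_{i,t}'\theta_t+x_{i,1}'\theta_1\big)^2 .
$$

The preliminary estimator $\dot\theta$ minimises $L$. For fixed $\zeta>0$ and a tuning parameter $\vartheta>0$, the penalised estimator $\widehat\theta$ minimises

$$
L(\theta)+\vartheta\sum_{t=2}^{T-1}|\Delta^2\dot\theta_t|^{-\zeta}\,|\Delta^2\theta_t| , \tag{3.1}
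$$

where $|\cdot|$ is the Euclidean norm. An infinite weight forces the corresponding second difference to be zero. The selected kinks are $\widehat{\mathcal T}_\vartheta:=\{t:\Delta^2\widehat\theta_t\ne0\}$.

**Definition 3.1 (Failure of selection).** Selection *fails* along a sequence of panels if

$$
\mathbb P\big(\widehat{\mathcal T}_\vartheta=\mathcal T^0\text{ for some }\vartheta>0\big)\to0 .
$$

Failure in this sense defeats every rule for choosing $\vartheta$, including data-driven rules.

## 4 Asymptotic results

Limits are taken as $T\to\infty$, with $N$, $K$ and $J$ depending on $T$. For a matrix, $|\cdot|$ is the operator norm. The abbreviation w.p.a.1 means with probability approaching one. Positive constants $c$ and $C$ may change from line to line and depend only on $p$, $\zeta$ and the constants in the assumptions.

### 4.1 Assumptions for selection

Let $A_t:=N^{-1}\sum_i x_{i,t}x_{i,t}'$ and $C_t:=N^{-1}\sum_i x_{i,t}x_{i,1}'$.

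**Assumption 4.1 (Regressors).** There are constants $\kappa\ge1$ and $\rho\in(0,1)$ such that, with probability one, $I_p\preceq A_t\preceq\kappa I_p$ for all $t$, and $|A_t^{-1/2}C_tA_1^{-1/2}|\le\rho$ for $t\ge2$.

**Assumption 4.2 (Scores).** There are constants $q\in[2,\infty]$ and $C_0$ such that, for $t\ge2$ and $j\in\{1,t\}$, the score $Z_{j,t}:=N^{-1/2}\sum_i x_{i,j}\check\varepsilon_{i,t}$ satisfies $\mathbb E|Z_{j,t}|^q\le C_0$. For $q=\infty$ this is read as $\mathbb E\exp(|Z_{j,t}|^2/C_0)\le2$.

**Assumption 4.3 (Kinks).** There are at most $K$ kinks, where $1\le K\le T$. Each has $|\Delta^2\theta^0_t|\ge J$, and $NJ^2/T\to\infty$.

After multiplying the regressors by a constant, the rank assumption of Kaddoura (2026a) is equivalent to Assumption 4.1 for some $\kappa$ and $\rho$. His moment assumption implies Assumption 4.2 with $q=2$, and (1.1) implies $NJ^2/T\to\infty$.

### 4.2 Selection consistency

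Put $m_T:=T^{1/q}$ for $q<\infty$ and $m_T:=\sqrt{\log T}$ for $q=\infty$. All our thresholds for $NJ^2$ have the form

$$
\mathcal B_T(\Lambda):=m_T^2\,(T\Lambda)^{2/\zeta}+\big(T^2m_T^{\zeta}\big)^{2/(1+\zeta)} .
$$

The argument $\Lambda$ measures how far shrinkage at the true kinks displaces the rest of the path. It involves the exponent

$$
\gamma=\gamma(\kappa):=\sup\Big\{\frac{\log r}{\log(rs)}:\ 1<r<s,\ \Psi(r,s)\le\kappa\Big\}, \tag{4.1}
$$

where the supremum of the empty set is zero and

$$
\Psi(r,s):=1+\frac{(1+r)^2(1+s)^2(2rs-r-s+2)}{(s-r)^3}.
$$

**Proposition 4.1 (The exponent).** If $\kappa\le5$, then $\gamma(\kappa)=0$. If $\kappa>5$, the supremum is attained and $0<\gamma(\kappa)<1/2$. Moreover, $\gamma(\kappa)\uparrow1/2$ as $\kappa\to\infty$.

**Theorem 4.2 (Exact recovery).** Suppose that Assumptions 4.1–4.3 hold. Let either

- (a) $\overline\Lambda:=(4\sqrt\kappa)^K$, or
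- (b) $p=1$ and $\overline\Lambda:=K^{1-\gamma}T^{\gamma}\log T$.

If $NJ^2/\mathcal B_T(\overline\Lambda)\to\infty$, then $\mathbb P(\widehat{\mathcal T}_\vartheta=\mathcal T^0)\to1$ for

$$
\vartheta=\iota_T\,T\,m_T^{\zeta}\,N^{-(1+\zeta)/2},
$$

where $\iota_T$ is any sequence with $\iota_T\to\infty$ and $\iota_T\le\{NJ^2/\mathcal B_T(\overline\Lambda)\}^{\zeta/2}$.

### 4.3 Failure of selection

In the next two theorems $p=1$, and $\zeta$, $q$, $\kappa$ and $\rho$ are arbitrary but fixed. The panels that we construct have bounded deterministic regressors. For $q=\infty$ the errors are independent standard normal. For $q<\infty$ they are independent normal given a common random volatility, so they are uncorrelated but not independent.

**Theorem 4.3 (Three kinks).** Suppose that $N>T$, $NJ^2/T\to\infty$ and $NJ^2/\mathcal B_T(1)\to0$. Then selection fails along a sequence of panels that satisfy Assumptions 4.1–4.3 with $A_t=1$ for all $t$, $C_t=0$ for $t\geq2$, and three consecutive kinks with slope changes $J,-2J,J$.

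**Theorem 4.4 (Many kinks).** There are constants $C_*=C_*(\kappa)$ and $Q=Q(\kappa,\zeta)$ with the following property. Suppose that $C_*\log T\le K\le T$, $N>T$, $NJ^2/T\to\infty$ and

$$
NJ^2\big/\mathcal B_T\big(K^{1-\gamma}T^\gamma/\log T\big)\to0 .
$$

Then selection fails along a sequence of panels that satisfy Assumptions 4.1–4.3. Their smallest slope change is $J$ and their largest is at most $QJ$ in absolute value.

**Corollary 4.5 (Optimality of (1.1)).** Let $\zeta>0$, $\epsilon\in(0,1)$, $K\le T$ and $K/\log T\to\infty$. There is a sequence of panels with one regressor and at most $K$ kinks that satisfies the moment and rank assumptions of Kaddoura (2026a), has $J=1$ and

$$
(\sqrt NJ)^\zeta\ge T^{(3+\zeta)/2-\epsilon}\sqrt K ,
$$

and along which selection fails.

The table collects the worst-case thresholds for $NJ^2$ when $\zeta=2$, $p=1$ and $N>T$.

| Number of kinks | $q=2$ | $q=\infty$ |
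|---|---|---|
| $K\ge3$ fixed (exact order) | $T^2$ | $T^{4/3}(\log T)^{2/3}$ |
| $3\le K=o(\log T)$ | $T^{2+o(1)}$ | $T^{4/3+o(1)}$ |
| $K\ge C_*\log T$ (up to logarithms) | $T^{2+\gamma}K^{1-\gamma}$ | $T^{4/3}+T^{1+\gamma}K^{1-\gamma}$ |

To see where these thresholds come from, note that a false kink is avoided only if the twice cumulated residual stays below the penalty at that date. The first-period error appears in every differenced equation, so it cumulates at the rate $T^2$, and the penalty must be large. Yet a one-period excursion is supported by a single cross-section, and a large penalty erases it. This conflict gives the second term of $\mathcal B_T$.

The first term comes from residuals that the penalty itself creates. Take $r=2$ and $s=8$, for which $\Psi=82$. Let each regime be about one sixteenth as long as the one before. Let the regressor have second moment 82 between one ninth and one third of each regime, and 1 elsewhere. A displacement of the fit at the start of the longest regime is then reversed and roughly doubled at each successive kink. Over a block of length $\ell$, a number of kinks of order $\log\ell$ amplifies it by a factor of order $\ell^{1/4}$. By symmetry, shrinkage at the short end is amplified on its way to the long end.

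Formula (4.1) optimises this construction. Since every differenced equation contains $\theta_1$, the effects of $n$ such blocks add up, which gives $\Lambda$ of order $n(T/n)^\gamma$.

**Remark 4.1 (The loss is due to the penalty).** Under Assumptions 4.1–4.3, Lemma A.1 gives $\{t:|\Delta^2\dot\theta_t|>J/2\}=\mathcal T^0$ w.p.a.1. In our examples the adaptive weights therefore already separate the kinks from the other dates. The theorems concern the minimiser of (3.1) and do not cover a subsequent stepwise or local search.

**Remark 4.2 (Time effects).** The regressors in our examples have cross-sectional mean zero, so removing time effects by demeaning leaves the estimator unchanged. The lower bounds thus also apply to the penalised estimator of Kaddoura (2026b). For $q=\infty$ the examples satisfy its independence and mixing assumption. They leave room for weaker conditions when all regimes are long.

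## 5 Conclusion

Condition (1.1) can be improved by a power of $T$ for a fixed number of kinks, but not uniformly over the designs it covers once $K/\log T\to\infty$. With one regressor, the worst case is governed by the function $\gamma(\kappa)$. Three questions remain open: the logarithmic gap between Theorems 4.2(b) and 4.4, the transition when $K$ is a small multiple of $\log T$, and the exact exponent with several regressors.

## Appendix A. Proofs of the main results

### Notation and preliminary results

For a sequence $b=(b_1,\dots,b_T)$ of $p$-vectors, let

$$
\|b\|_1:=\sum_t|b_t|,\qquad \|b\|_\infty:=\max_t|b_t|,\qquad \|b\|_*^2:=(T-1)|b_1|^2+\sum_{t\ge2}|b_t|^2 .
$$

Write $m:=m_T$ and

$$
\Sigma:=\sqrt NJ,\qquad R:=(\Sigma/m)^\zeta,\qquad \lambda:=\tfrac12TN^{(1+\zeta)/2}\vartheta,\qquad \eta:=\lambda\Sigma^{-\zeta}.
$$

Then $m\le\sqrt T=o(\Sigma)$, $\lambda m^{-\zeta}=\eta R$, and

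$$
\frac{\mathcal B_T(\Lambda)}{NJ^2}=\Big(\frac{T\Lambda}{R}\Big)^{2/\zeta}+\Big(\frac{T^2}{\Sigma R}\Big)^{2/(1+\zeta)}. \tag{A.1}
$$

Define $g_t:=Z_{t,t}$ for $t\ge2$ and $g_1:=-\sum_{t\ge2}Z_{1,t}$. Define the symmetric matrix $H$ by

$$
(Hb)_t:=A_tb_t-C_tb_1\quad(t\ge2),\qquad (Hb)_1:=(T-1)A_1b_1-\sum_{t\ge2}C_t'b_t .
$$

Assumption 4.1 gives $|C_t|\le\kappa$ and

$$
(1-\rho)\|b\|_*^2\le b'Hb\le2\kappa\|b\|_*^2 . \tag{A.2}
$$

Put $e:=\sqrt N(\dot\theta-\theta^0)=H^{-1}g$, $\delta_t:=\sqrt N\Delta^2\theta_t^0$ and $w_t:=|\delta_t+\Delta^2e_t|^{-\zeta}$. In terms of $b=\sqrt N(\theta-\theta^0)$, the objective (3.1) multiplied by $NT/2$ is, up to an additive constant,

$$
\tfrac12b'Hb-g'b+\lambda\sum_{t=2}^{T-1}w_t|\delta_t+\Delta^2b_t| . \tag{A.3}
$$

Let $D$ be the second difference matrix. The function (A.3) is strictly convex. A sequence $b$ is its minimiser if and only if there are $U_2,\dots,U_{T-1}$ such that

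$$
g-Hb=D'U,\qquad |U_t|\le\lambda w_t,\qquad U_t=\lambda w_t\frac{\delta_t+\Delta^2b_t}{|\delta_t+\Delta^2b_t|}\ \text{ if }\delta_t+\Delta^2b_t\ne0 . \tag{A.4}
$$

With $U_0=U_1=U_T=U_{T+1}:=0$, we have $(D'U)_t=\Delta^2U_t$ for $t=1,\dots,T$.

Let $\mathcal P$ be the space of sequences whose second differences vanish outside $\mathcal T^0$. We call its elements splines. Let $\mathcal P_0:=\{b\in\mathcal P:b_1=0\}$. For a sequence $f$, let $Gf$ be the element of $\mathcal P$ with $h'HGf=h'f$ for all $h\in\mathcal P$. Define $G_0f$ in the same way with $\mathcal P_0$. Both $G$ and $G_0$ are symmetric.

For $z\in\mathbb R^p$ let $\mathbf z:=(z,\dots,z)$ and $\phi(z):=\mathbf z-G_0H\mathbf z$. This is the unique spline with first entry $z$ that is $H$-orthogonal to $\mathcal P_0$. The spline $Gf-G_0f$ is also $H$-orthogonal to $\mathcal P_0$, and $\phi(z)'H\phi(z)\le\mathbf z'H\mathbf z$. Hence

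$$
Gf=G_0f+\phi\big((Gf)_1\big),\qquad \|\phi(z)\|_*\le C\sqrt T|z| . \tag{A.5}
$$

**Lemma A.1 (Noise).** Under Assumptions 4.1 and 4.2, $|g_1|$ and $\sum_{t\ge2}|g_t|^2$ are $O_p(T)$. The norms $\|e\|_*$, $\|Gg\|_*$ and $\|G_0g\|_*$ are $O_p(\sqrt T)$, and $\|e\|_\infty=O_p(m)$.

*Proof.* The scores have bounded second moments, so $W:=|g_1|^2/(T-1)+\sum_{t\ge2}|g_t|^2$ has mean $O(T)$. Each of $b=e$, $Gg$ and $G_0g$ satisfies $b'Hb=g'b\le W^{1/2}\|b\|_*$. By (A.2), $\|b\|_*=O_p(\sqrt T)$. In particular $e_1=O_p(1)$. For $t\ge2$ we have $e_t=A_t^{-1}(g_t+C_te_1)$, and a union bound gives $\max_{t\ge2}|g_t|=O_p(m)$. ∎

With Assumption 4.3, it follows that

$$
\max_{t\in\mathcal T^0}\big|w_t|\delta_t|^{\zeta}-1\big|=o_p(1),\qquad \max_{t\notin\mathcal T^0}w_t^{-1}=O_p(m^\zeta). \tag{A.6}
$$

### Proof of Proposition 4.1

Put $u_1:=1/(1+s)$ and $u_2:=1/(1+r)$, so that $1<r<s$ corresponds to $0<u_1<u_2<1/2$. Let $\psi(u):=(u-u_1)(u-u_2)$. Direct integration gives

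$$
6\int_0^1\min\{\psi,\kappa\psi\}\,du=F(u_1,u_2):=\tfrac12+6(\tfrac12-u_1)(\tfrac12-u_2)-(\kappa-1)(u_2-u_1)^3 . \tag{A.7}
$$

Substitution shows that $F(u_1,u_2)=(u_2-u_1)^3\{\Psi(r,s)-\kappa\}$. Thus

$$
\Psi=1+\frac{\tfrac12+6(\tfrac12-u_1)(\tfrac12-u_2)}{(u_2-u_1)^3}>5,
$$

and $\Psi\to5$ as $(u_1,u_2)\to(0,1/2)$. The set in (4.1) is therefore nonempty exactly when $\kappa>5$.

Let $\kappa>5$. On the compact set $\{0\le u_1\le u_2\le1/2,\ F\le0\}$ we have $u_2-u_1\ge(2\kappa)^{-1/3}$. The ratio $\log r/\log(rs)$ extends continuously to this set, with value zero where $u_1=0$ or $u_2=1/2$, and is everywhere below $1/2$. So the supremum is attained and lies in $(0,1/2)$. Finally, $\gamma$ is nondecreasing, and every pair $1<r<s$ is admissible for large $\kappa$. Taking $r=2$ and $s\downarrow2$ gives the limit $1/2$. ∎

### Proof of Theorem 4.2

Let $1=T_0<T_1<\dots<T_{K^0+1}=T$ be the kinks together with the two end dates. We call these dates knots. Put $I_k:=T_k-T_{k-1}$, $I_{K^0+2}:=0$ and $n_k:=I_k+I_{k+1}$. We use the elementary bound

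$$
\sum_{i=0}^{L-1}|\beta+i\alpha|^2\ge\frac{L(L+1)}{2(2L-1)}|\beta|^2\ge\frac L4|\beta|^2\qquad(\alpha,\beta\in\mathbb R^p,\ L\ge1), \tag{A.8}
$$

which follows by minimising over $\alpha$.

**Lemma A.2 (Response to a point force).** Let $\Gamma_{kj}$ be the $(T_k,T_j)$ block of $G_0$, for $1\le j,k\le K^0+1$, and let $\varrho:=(1-1/(4\kappa))^{1/2}$. Under Assumption 4.1:

- (a) $|\Gamma_{kj}|\le(8/n_j)^{1/2}\varrho^{|k-j|}$;
- (b) $|\Gamma_{kj}|\le(8/n_j)(2\sqrt\kappa)^{|k-j|}$;
- (c) if $p=1$, then $|\Gamma_{kj}|\le Cn_j^{\gamma-1}$.

*Proof.* Fix a unit vector $z$. Let $b\in\mathcal P_0$ solve

$$
\sum_th_t'A_tb_t=h_{T_j}'z\qquad\text{for all }h\in\mathcal P_0. \tag{A.9}
$$

Its knot values are $\beta_k:=b_{T_k}=\Gamma_{kj}z$. Take $h=b$ and apply (A.8) on the longer regime adjacent to $T_j$. This gives $n_j|\beta_j|^2/8\le\sum_tb_t'A_tb_t\le|\beta_j|$. So both $|\beta_j|$ and $\sum_tb_t'A_tb_t$ are at most $8/n_j$.

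We treat $k\ge j$. The case $k\le j$ follows by reversing time, since all the comparison splines used below then vanish at date 1.

*Step 1: parts (a) and (b).* Let $E_k:=\sum_{t\ge T_k}b_t'A_tb_t$. By (A.9), $b$ minimises this sum among splines on $[T_k,T]$ with value $\beta_k$ at $T_k$. Fix $k\le K^0$ and put $L:=I_{k+1}$. Comparison with the spline that vanishes at all later knots gives the first inequality below, and (A.8) gives the other two:

$$
E_k\le\kappa L|\beta_k|^2,\qquad E_k-E_{k+1}\ge\tfrac L4|\beta_k|^2,\qquad E_k\ge\tfrac L4|\beta_{k+1}|^2 . \tag{A.10}
$$

Hence $E_{k+1}\le\varrho^2E_k$ and $|\beta_{k+1}|\le2\sqrt\kappa|\beta_k|$. Since $|\beta_k|^2\le E_k$, parts (a) and (b) follow.

*Step 2: one amplifying step.* Let $p=1$ and suppose that $|\beta_{k+1}|>|\beta_k|$. Then $\beta_k\ne0$ by Step 1. Write

$$
S_k:=E_k/\beta_k^2,\qquad r:=-\beta_{k+1}/\beta_k,\qquad f(u):=1-u-ru,
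$$

and let $\langle\varphi\rangle:=\sum_{i=0}^{L-1}A_{T_k+i}\,\varphi(i/L)$ for a function $\varphi$ of $u$.

Apply (A.9) to the spline that is zero up to $T_k$ and equals $b$ from $T_{k+1}$ on. This gives $\langle fu\rangle=rS_{k+1}$. Since also $S_k=\langle f^2\rangle+r^2S_{k+1}$,

$$
r=\frac{\langle u(1-u)\rangle}{\langle u^2\rangle+S_{k+1}},\qquad S_k=\langle f\cdot(1-u)\rangle=\langle(1-u)^2\rangle-r\langle u(1-u)\rangle . \tag{A.11}
$$

In particular $r$ is positive, so $1<r\le2\sqrt\kappa$. Define $s$ by $rs=S_k/S_{k+1}$. Then $s/r=E_k/E_{k+1}\ge\varrho^{-2}$, and

$$
\langle f\cdot(1-u-su)\rangle=S_k-srS_{k+1}=0 .
$$

In the notation of (A.7), this says $\langle\psi\rangle=0$. Now $A_t\psi\ge\min\{\psi,\kappa\psi\}$, and the latter function is $2\kappa$-Lipschitz. Comparing its Riemann sum with its integral gives $F(u_1,u_2)\le6\kappa/L$.

Because $s\ge\varrho^{-2}$, the polynomial $F$ satisfies $\partial F/\partial u_2\le-6(\tfrac12-u_1)\le-c$. Hence $F(u_1,u_2+C/L)\le0$. Define $r'\in[1,r]$ by

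$$
1/(1+r')=\min\{u_2+C/L,\ 1/2\}.
$$

Either $r'=1$ or $(r',s)$ is admissible in (4.1). In both cases $r'\le(r's)^\gamma\le(rs)^\gamma$. Since $r$ is bounded, $r-r'\le C/L$. Finally, $L\ge S_k/\kappa\ge S_{k+1}/\kappa$ by (A.10). Therefore

$$
r\le(1+C/S_{k+1})\,(S_k/S_{k+1})^\gamma . \tag{A.12}
$$

*Step 3: part (c).* Let $\Pi_k:=E_k^\gamma|\beta_k|^{1-2\gamma}$, which equals $S_k^\gamma|\beta_k|$ when $\beta_k\neq0$. Let $j=k_0<k_1<\dots<k_M$ be the successive indices at which $|\beta_k|$ sets a strict record. For $k=k_{i+1}-1$ we have $E_k\le E_{k_i}$ and $|\beta_k|\le|\beta_{k_i}|<|\beta_{k+1}|$. So $\Pi_k\le\Pi_{k_i}$, and (A.12) gives

$$
\Pi_{k_{i+1}}\le(1+C/S_{k_{i+1}})\,\Pi_{k_i}.
$$

Moreover $1\le S_{k_{i+1}}\le\varrho^2S_{k_i}$, so $\sum_i1/S_{k_i}\le4\kappa$. It follows that

$$
\max_{k\ge j}|\beta_k|=|\beta_{k_M}|\le\Pi_{k_M}\le C\Pi_j\le C(8/n_j)^{1-\gamma}. \qquad∎
$$

**Lemma A.3 (Displacement caused by the penalty).** Let Assumption 4.1 hold, let there be at most $K$ kinks, and let $\overline\Lambda$ be as in Theorem 4.2. If $\|v\|_\infty\le1$, then $\|G_0D'v\|_\infty\le C_1$, where $C_1$ depends only on $\kappa$. Moreover, $b:=GD'v$ satisfies

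$$
\|b\|_1+T|b_1|\le C\overline\Lambda,\qquad \|b\|_\infty\le C(1+\overline\Lambda/\sqrt T).
$$

*Proof.* Let $B_j$ be the scalar spline equal to one at $T_j$ and zero at the other knots. Then $\|B_j\|_1\le n_j$ and $\|DB_j\|_1\le4$. The value of $G_0D'v$ at $T_k$ is $\sum_j\Gamma_{kj}z_j$, where $z_j:=\sum_t(DB_j)_tv_t$ has norm at most 4. Lemma A.2(a) gives the first claim. By symmetry of $G_0$,

$$
\|G_0D'v\|_1\le4\sum_k\sum_jn_k|\Gamma_{jk}| .
$$

By Lemma A.2(b), this is at most $C(K+1)(2\sqrt\kappa)^K\le C(4\sqrt\kappa)^K$.

If $p=1$, use part (c) for $|j-k|\le C\log T$ and part (a) for the other $j$. The inner sum is then at most $Cn_k^\gamma\log T$. Since $\sum_kn_k\le2T$, concavity gives $\sum_kn_k^\gamma\le CK^{1-\gamma}T^\gamma$. So $\|G_0D'v\|_1\le C\overline\Lambda$ in both cases.

Now let $z:=b_1$ and $\phi:=\phi(z)$. By (A.5), $b=G_0D'v+\phi$. Using $D\mathbf z=0$,

$$
(1-\rho)(T-1)|z|^2\le\phi'H\phi=\phi'Hb=\phi'D'v=-(H\mathbf z)'G_0D'v\le C\overline\Lambda|z| .
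$$

The last step holds because $G_0D'v$ vanishes at date 1 and $|(H\mathbf z)_t|\le2\kappa|z|$ for $t\ge2$. Thus $T|z|\le C\overline\Lambda$. By (A.5), $\|\phi\|_1\le C\overline\Lambda$ and $\|\phi\|_\infty\le C\overline\Lambda/\sqrt T$. ∎

*Proof of Theorem 4.2.* The stated $\vartheta$ gives $\lambda=\iota_TT^2m^\zeta/2$ and $\eta=\iota_TT^2/(2R)$. By (A.1) and the bound on $\iota_T$,

$$
\iota_TT\overline\Lambda/R\le1,\qquad \iota_TT^2/(\Sigma R)\to0 .
$$

Hence $\eta\overline\Lambda\le T$ and $\eta=o(\Sigma)$.

Let $b$ minimise (A.3) over $\mathcal P$. There is then a $v$ supported on $\mathcal T^0$, satisfying the last two conditions of (A.4) there, such that $g-Hb-D'v$ is orthogonal to $\mathcal P$. Thus $b=Gg-GD'v$. By (A.6), $\|v\|_\infty\le2\eta$ w.p.a.1. Lemmas A.1 and A.3 give

$$
\|b\|_1+T|b_1|=O_p(T),\qquad \|b\|_\infty=O_p(\sqrt T+\eta)=o_p(\Sigma). \tag{A.13}
$$

The orthogonal complement of $\mathcal P$ is spanned by the rows of $D$ outside $\mathcal T^0$. So $g-Hb=D'U$ for some $U$ that agrees with $v$ on $\mathcal T^0$. Summing twice gives $U_t=\sum_{j>t}(j-t)(g-Hb)_j$, and hence

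$$
\|U\|_\infty\le T\sum_{j\ge2}\big(|g_j|+\kappa|b_j|+\kappa|b_1|\big)=O_p(T^2).
$$

By (A.6), $\max_{t\notin\mathcal T^0}|U_t|/(\lambda w_t)=O_p(1/\iota_T)=o_p(1)$. So (A.4) holds w.p.a.1, and $b$ is the unrestricted minimiser. No false kink is selected because $b\in\mathcal P$. No true kink is lost because, on $\mathcal T^0$, $|\delta_t+\Delta^2b_t|\ge\Sigma-4\|b\|_\infty>0$ w.p.a.1 by (A.13). ∎

### Proof of Theorems 4.3 and 4.4

From now on $p=1$, and we write $a_t$ and $c_t$ for $A_t$ and $C_t$. A *block* is an interval of dates, with weights $a_t\in[1,\kappa]$ and a set of knots that includes both end dates. A *block spline* is a sequence on the block that is linear between its knots.

**Lemma A.4 (Amplifying blocks).** For every sufficiently large $\ell$, there are a block with at most $\ell$ dates and at most $C\log\ell$ knots, a block spline $\chi$ and a sequence $\xi$ such that:

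- (a) $|\xi_t|\le4\kappa$, and $\sum_ta_t\chi_th_t=\sum_t\xi_th_t$ for every block spline $h$;
- (b) $\sum_t\chi_t^2\le\kappa\ell$;
- (c) $|\Delta^2\chi_t|\ge c\ell^\gamma$ at some interior knot.

The constants depend only on $\kappa$.

*Proof.* If $\gamma=0$, take three dates, all of them knots, with $a_t=1$ and $\chi=\xi=(1,0,0)$.

Otherwise let $(r,s)$ attain (4.1). Let $\bar a(u)$ equal $\Psi(r,s)$ on $[u_1,u_2]$ and one elsewhere, so that $\int_0^1\bar a\psi\,du=0$ by (A.7). With $M_j:=\int_0^1\bar a\,(1-u)^{2-j}u^j\,du$, this reads

$$
M_0-rM_1=s(M_1-rM_2).
$$

Also $0<\int_0^1\bar a\,(1-u-ru)^2du=(s-r)(M_1-rM_2)$. Therefore $\varsigma:=(M_1-rM_2)/r$ is positive, and

$$
r=\frac{M_1}{M_2+\varsigma},\qquad M_0-rM_1=rs\,\varsigma . \tag{A.14}
$$

For any block, let $\chi$ minimise $\sum_ta_t\chi_t^2$ among block splines equal to one at the first date, and let $S$ be the minimum. Suppose that we attach a regime of length $L$ on the left. On the old block, the new minimiser is $-\tilde r$ times the old one. Minimising over $\tilde r$ gives, as in (A.11),

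$$
\tilde r=\frac{\langle u(1-u)\rangle}{\langle u^2\rangle+S}\ge0,\qquad \tilde S=\langle(1-u)^2\rangle-\tilde r\langle u(1-u)\rangle ,
$$

where $\tilde S$ is the new minimum.

Start from a single date with weight one, and attach a regime of length $L_0$ with weights one. Then $S\ge L_0/4$ by (A.8). Thereafter, repeatedly attach a regime of length $L=\lceil S/\varsigma\rceil$ with weights $\bar a(i/L)$, $i=0,\dots,L-1$. Each bracket equals the corresponding $LM_j$ up to $O(1)$, so (A.14) gives

$$
\tilde r=r\{1+O(1/S)\},\qquad \tilde S=rsS\{1+O(1/S)\}.
$$

If $L_0$ is a large enough constant, $S$ grows geometrically and the errors are summable. After $k$ such steps the block has at most $C(rs)^k$ dates, and the product of the $k$ factors $\tilde r$ is at least $cr^k=c(rs)^{\gamma k}$. Take the largest $k$ with $C(rs)^k\le\ell$. For large $\ell$ we have $1\le k\le C\log\ell$.

At the knot where the regime of length $L_0$ begins, $|\chi_t|\ge c\ell^\gamma$. The values at the two neighbouring knots are zero or of the opposite sign. So $|\Delta^2\chi_t|\ge|\chi_t|/L_0$ there, which proves (c).

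Let $L$ now be the length of the first regime, and number the dates from zero. As in (A.10), $S\le\kappa L$, which proves (b). For a block spline $h$, the spline $h-h_0\chi$ vanishes at date zero, so minimality gives $\sum_ta_t\chi_th_t=Sh_0$. Put

$$
\xi_t:=S\,\frac{4L+2-6t}{(L+1)(L+2)}\quad(0\le t\le L),
$$

and $\xi_t:=0$ elsewhere. Then $\sum_t\xi_t=S$, $\sum_tt\xi_t=0$ and $|\xi_t|\le4\kappa$. As $h$ is linear on $[0,L]$, this proves (a). ∎

**The dates.** For Theorem 4.3, put $n:=0$, $\ell:=1$, $\Lambda_*:=1$ and $c_*:=0$. For Theorem 4.4, put

$$
n:=\Big\lfloor\frac K{C_*\log T}\Big\rfloor,\qquad \ell:=\frac T{2n},\qquad \Lambda_*:=n\ell^\gamma,\qquad c_*:=\rho .
$$

In this case $n\ge1$, $\ell\to\infty$ and $\Lambda_*\ge cK^{1-\gamma}T^\gamma/\log T$.

Place $n$ disjoint copies of the block of Lemma A.4 side by side, ending at $T$. Let $d'\ge T/2$ be the last date before them, with $d'=T$ if $n=0$. Let $d:=\lfloor T/4\rfloor$. Concatenate the copies of $a$, $\chi$ and $\xi$, and set $a_t=1$ and $\chi_t=0$ for $t\le d'$.

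**The regressors.** Set

$$
c_t:=\begin{cases}c_*(t/T)^2,&2\le t<d,\\ 0,&d\le t\le d',\\ \rho\,\xi_t/(4\kappa),&t>d'.\end{cases}
$$

Since $N>T$, the vectors $o_{i,k}:=\sqrt2\cos\{\pi k(i-\tfrac12)/N\}$, $k=1,\dots,T$, have mean zero and are orthonormal under $N^{-1}\sum_i$. Take $x_{i,1}:=o_{i,1}$ and

$$
x_{i,t}:=c_to_{i,1}+(a_t-c_t^2)^{1/2}o_{i,t}\qquad(t\ge2).
$$

These regressors have the required moments, and Assumption 4.1 holds.

**The errors.** Take $\varepsilon_{i,t}:=\sigma_tz_{i,t}$ with independent standard normal $z_{i,t}$. If $q=\infty$, let $\sigma_t=1$. Otherwise let $\tau$ be uniform on the residues modulo $P:=\lfloor T/100\rfloor$ and independent of the $z_{i,t}$. Let $\sigma_t=m$ if $t\ge2$ and $t\equiv\tau\pmod P$, and $\sigma_t=1$ at the other dates. Then $\mathbb E\sigma_t^q\le1+T/P$.

In both cases $\sum_t\sigma_t^2\le CT$. Given the $\sigma_t$, the score $Z_{j,t}$ is centred normal with variance $a_j(1+\sigma_t^2)$, so Assumption 4.2 holds.

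**The path.** Place slope changes $J,-2J,J$ at $d-1,d,d+1$. If $n\ge1$, also place a kink at $d'$ and at every block knot other than $T$. Give each of these the size $QJ$ and the sign of $\Delta^2\chi_t$, using the positive sign if $\Delta^2\chi_t=0$. The constant $Q\ge2$ is fixed in Step 4. For $n\geq1$ there are at most $4+Cn\log T$ kinks, which is at most $K$ if $C_*$ is large.

Any block spline extended by zero belongs to $\mathcal P_0$, because the end dates of its block and the dates adjacent to the block are knots. In particular $\chi\in\mathcal P_0$.

**The argument.** By (A.1), the hypothesis of either theorem implies

$$
R=o\big(T\Lambda_*+T^2/\Sigma\big). \tag{A.15}
$$

Since $\Lambda_*\sqrt\ell\le T$ and $\sqrt\ell\le\Sigma$ for large $T$, it follows that

$$
R\sqrt\ell/T^2\to0 . \tag{A.16}
$$

Call $\lambda$ *successful* if it selects exactly $\mathcal T^0$. For a successful $\lambda$, let $(b,U)$ satisfy (A.4). Then $b\in\mathcal P$, and $|U_t|=\lambda w_t$ on $\mathcal T^0$.

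Write $X\lesssim Y$ if there is a $W_T=O_p(1)$, not depending on $\lambda$, such that w.p.a.1 $X\le W_TY$ for every successful $\lambda$. The $O_p$ and $o_p$ terms below are uniform in the same sense. We shall prove

$$
T\Lambda_*+T^2/\Sigma\lesssim R . \tag{A.17}
$$

Both sides are deterministic. By (A.15), the probability that a successful $\lambda$ exists then tends to zero, as required.

*Step 1: the two long regimes.* Let $Y:=N^{-1/2}\sum_io_{i,1}z_{i,1}$, which is standard normal. For $2\le t\le d'$ let $\nu_t:=g_t+c_tY$. Given the $\sigma_t$, the $\nu_t$ are independent and centred normal, with variances $\sigma_t^2+1-c_t^2$.

Let $[t_0,t_1]$ be either $[2,d-1]$ or $[d+1,d']$. Its interior contains no kink. Since $e_t=\nu_t+c_t(e_1-Y)$, we have $\Delta^2e_t=\Delta^2\nu_t+O_p(T^{-2})$ uniformly on the interior.

Choose five windows of $P$ interior dates, separated by gaps of $P$ dates. Each window contains a date, not depending on $\lambda$, at which $w_t\lesssim m^{-\zeta}$:

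- If $q<\infty$, take the date with $\sigma_t=m$. There $\Delta^2\nu_t$ is conditionally normal with variance at least $4m^2$.
- If $q=\infty$, dates three apart give at least $P/3$ independent centred normal variables $\Delta^2\nu_t$ with variance at least 6. The largest exceeds $2\sqrt{\log T}$ w.p.a.1.

At these five dates, (A.4) gives $|U_t|\lesssim\lambda m^{-\zeta}=\eta R$.

On $[t_0,t_1]$, the equation in (A.4) reads

$$
\Delta^2U_t=\nu_t-b_t-c_t(Y-b_1). \tag{A.18}
$$

Let $V_t:=\sum_{t_0\le j<t}(t-j)\nu_j$ for $t_0-1\le t\le t_1+1$, so that $\Delta^2V_t=\nu_t$. By Kolmogorov's inequality, $\max_t|V_t-V_{t-1}|=O_p(\sqrt T)$, and hence $\max_t|V_t|=O_p(T^{3/2})$.

In (A.18), $b_t$ is linear in $t$ and $c_t$ is a multiple of $t^2$. So on $[t_0-1,t_1+1]$ the sequence $U-V$ is a polynomial of degree at most four in $t/T$. Lagrange interpolation at the five dates shows that all its coefficients are $\lesssim\Xi:=\eta R+T^{3/2}$.

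Its first differences are therefore $\lesssim\Xi/T$. Its second difference, $-b_t-c_t(Y-b_1)$, has coefficients $\lesssim\Xi/T^2$ as a polynomial in $t/T$. We separate the linear and quadratic parts and recall that $b$ is linear on all of $[1,d-1]$. This gives

$$
\max_{t\le d',\,t\ne d}|b_t|+c_*|Y-b_1|\lesssim\frac{\Xi}{T^2},\qquad |U_2|+|U_d-U_{d-1}|\lesssim\frac\Xi T . \tag{A.19}
$$

*Step 2: the penalty must be large.* The first row of (A.4) is

$$
g_1-(T-1)b_1+\sum_{t\ge2}c_tb_t=U_2 . \tag{A.20}
$$

If $n\ge1$, then $c_*>0$ and (A.19) gives $|Y|\lesssim\Xi/T^2$. If $n=0$, then $c_t=0$ for all $t\geq2$ and $g_1=(T-1)Y+O_p(\sqrt T)$, so (A.19) and (A.20) give the same bound. As $1/|Y|=O_p(1)$, we obtain $T^2\lesssim\eta R+T^{3/2}$. Hence

$$
T^2\lesssim\eta R,\qquad \Xi\lesssim\eta R . \tag{A.21}
$$

Together with (A.16) and (A.19), this gives

$$
\sqrt\ell\max_{t\le d',\,t\ne d}|b_t|=o_p(1)\,\eta . \tag{A.22}
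$$

*Step 3: the penalty cannot be too large.* By (A.6), $|U_{d\pm1}|/\eta=1+o_p(1)$ and $|U_d|/\eta=2^{-\zeta}+o_p(1)$. Let $X:=U_{d-1}-2U_d+U_{d+1}$. No choice of signs makes $\pm1\pm1\pm2^{1-\zeta}$ or $\pm1\pm2^{-\zeta}$ vanish. So w.p.a.1 both $|X|$ and $|U_d-U_{d-1}|$ are at least $c_\zeta\eta$, where $c_\zeta>0$ depends only on $\zeta$. The second bound, with (A.19) and (A.21), gives

$$
T\lesssim R . \tag{A.23}
$$

Row $d$ of (A.4) is $b_d=g_d-X$. By (A.4) and (A.22),

$$
0\le\sum_{t=d-1}^{d+1}U_t(\delta_t+\Delta^2b_t)=X(\Sigma+b_d)+o_p(1)\eta^2=X(\Sigma+g_d)-X^2+o_p(1)\eta^2 .
$$

W.p.a.1 the last term is at most $X^2/2$, and $|g_d|\le\Sigma$. Hence $|X|\le4\Sigma$, and

$$
\eta\le4\Sigma/c_\zeta . \tag{A.24}
$$

With (A.21) this gives $T^2/\Sigma\lesssim R$. In view of (A.23), we have proved (A.17) for $n=0$, and hence Theorem 4.3. From now on $n\ge1$.

*Step 4: the block kinks have their true signs.* Let $v$ equal $U$ on $\mathcal T^0$ and zero elsewhere. Then $\|v\|_\infty\le2\eta$ w.p.a.1, and $b=G(g-D'v)$. By (A.5),

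$$
b=G_0g-G_0D'v+\phi,\qquad \phi:=\phi(b_1).
$$

For a block spline $h$ extended by zero, Lemma A.4(a) gives

$$
0=h'H\phi=\sum_ta_th_t\{\phi_t-b_1\rho\chi_t/(4\kappa)\}.
$$

The expression in braces is itself a block spline, so it vanishes on every block. By Lemma A.4(b), $|\phi_t|\le\sqrt\ell\,|b_1|$ for $t>d'$. Lemmas A.1 and A.3 and (A.22) now give

$$
\max_{t\ge d'-1}|b_t|\le O_p(\sqrt T)+\{2C_1+o_p(1)\}\eta .
$$

By (A.24), w.p.a.1 $\max_{t\ge d'}|\Delta^2b_t|\le C_2\Sigma$, where $C_2$ depends only on $\kappa$ and $\zeta$. Take $Q:=C_2+2$. At every kink $t\ge d'$, the quantity $\delta_t+\Delta^2b_t$ then has the sign of $\delta_t$, and so does $U_t$.

*Step 5: the blocks add up.* The sequence $D\chi$ is supported on the kinks $t\ge d'$. By Step 4, the choice of signs, (A.6) and Lemma A.4(c), w.p.a.1

$$
U'D\chi=\sum_{t\in\mathcal T^0}\lambda w_t|\Delta^2\chi_t|\ge c\,\eta\,n\ell^\gamma=c\,\eta\Lambda_* . \tag{A.25}
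$$

On the other hand, (A.4) and Lemma A.4(a) give

$$
U'D\chi=\chi'(g-Hb)=\chi'g+b_1\sum_{t>d'}c_t\chi_t-\frac{4\kappa}\rho\sum_{t>d'}c_tb_t .
$$

Since $\sum_t\chi_t^2\le\kappa T$, the first term is $O_p(T)$ and the second is at most $CT|b_1|$ in absolute value. By (A.20), the last sum equals

$$
U_2-g_1+(T-1)b_1-\sum_{2\le t<d}c_tb_t .
$$

By Lemma A.1, (A.19) and (A.21), each of these terms is $\lesssim T+\Xi/T\lesssim\eta R/T$. So $|U'D\chi|\lesssim\eta R/T$. Comparison with (A.25) gives $T\Lambda_*\lesssim R$. Together with Step 3 this proves (A.17), and hence Theorem 4.4. ∎

### Proof of Corollary 4.5

By Proposition 4.1, choose $\kappa$ with $\gamma(\kappa)\ge(1-\epsilon)/2$. Take $q=2$, $\rho=1/2$, $J=1$ and

$$
N:=\Big\lceil\big(T^{(3+\zeta)/2-\epsilon}\sqrt K\big)^{2/\zeta}\Big\rceil .
$$

Then $N/T\to\infty$, and $K\ge C_*\log T$ for large $T$. Moreover,

$$
\mathcal B_T\big(K^{1-\gamma}T^\gamma/\log T\big)^{\zeta/2}\ge\frac{T^{1+\zeta/2+\gamma}K^{1-\gamma}}{\log T}\ge\frac{T^{(3+\zeta)/2-\epsilon/2}\sqrt K}{\log T},
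$$

which is of larger order than $N^{\zeta/2}$. So Theorem 4.4 applies.

The panels have bounded deterministic regressors. Their errors have mean zero and bounded variance and are uncorrelated over units and dates. This gives the moment assumption of Kaddoura (2026a). His rank assumption follows from Assumption 4.1. ∎
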